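# EVERY WINNER IMPLIES A LOSER: A MIDPOINT PROOF OF BAYESIAN COALITION STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated clients holding noisy gradient estimates can keep them or replace them by a group average. The main theorem of FedBHG (Anonymous, 2026) says that, under a Gaussian hierarchy, leaving the precise clients alone and pooling the others almost surely admits no blocking coalition. Its proof computes each client's change in posterior risk and sums the changes, using an algebraic match between shrinkage coefficients and aggregation weights. We prove the full theorem without computing a risk change and without that match. After projection onto a line, the main step is that a positively weighted average with one term above it has another term below it. The same proof allows client-specific prior variances and lets subgroups of the pool choose any positive weights after seeing the data. A variant recovers the general-covariance theorem.

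## 1 INTRODUCTION

A subgroup that leaves a pool moves its common estimate in some direction. Every member must accept that move, although their observations lie at different distances along it. We ask whether this fact is enough to explain why the pool is stable.

Anonymous (2026, Theorem 3.2, restated as Theorem B.10) proves stability by an aggregate calculation: the risk changes in a departing subgroup have a nonnegative sum. The calculation is short, but it evaluates more than the theorem needs. Stability depends only on the signs of the individual changes, and one objector defeats a proposal.

We locate the objector directly. Place the pool's estimate at 0 and the subgroup's estimate at 1. A client gains when its posterior mean lies beyond $1/2$. A pooled client shrinks its observation at least halfway to 0, so it can gain only if its observation lies beyond 1. The subgroup's observations average to 1. Another member's observation therefore falls short of 1, and that member loses.

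Section 2 gives the model and derives the posterior mean. Sections 3.1 and 3.2 complete the proof. Section 4 compares it with the original and gives extensions, none of which the proof needs.

## 2 Posterior comparisons between groups

**Observations and group estimates.** The model is that of Anonymous (2026). There are finitely many clients. Client $i$ has a latent gradient $\boldsymbol\theta_i\in\mathbb R^d$ and an observed summary $Y_i$, with

$$\boldsymbol\theta_i\mid\boldsymbol\mu\sim\mathcal N(\boldsymbol\mu,\sigma^2I_d),\qquad Y_i\mid\boldsymbol\theta_i\sim\mathcal N(\boldsymbol\theta_i,v_iI_d).\tag{1}$$

All the Gaussian errors are independent, the variances $\sigma^2,v_i>0$ are known, and $\boldsymbol\mu$ has a flat prior. A nonempty group $C$ uses the estimate $q_C$, where

$$\alpha_i=\frac1{\sigma^2+v_i},\qquad B_i=\frac{v_i}{\sigma^2+v_i}\in(0,1),\qquad q_C=\frac{\sum_{i\in C}\alpha_iY_i}{\sum_{i\in C}\alpha_i}.\tag{2}$$

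**Gains, losses and blocks.** Write $R_i(a\mid J)=\mathbb E[\|a-\boldsymbol\theta_i\|^2\mid Y_J]$ for posterior risk. Suppose client $i$ belongs to group $T$ and a group $S\ni i$ is proposed. The client *gains*, *ties* or *loses* according as $R_i(q_S\mid S\cup T)$ is less than, equal to or greater than $R_i(q_T\mid S\cup T)$. The proposal *blocks* if some member gains and none loses. A partition with no blocking proposal is *stable*.

**The posterior mean.** By completing the square, a density proportional to $\exp(-\frac12\sum_kc_k\|z-z_k\|^2)$, with all $c_k>0$, is Gaussian with mean $\sum_kc_kz_k/\sum_kc_k$. We use this twice, for $i\in J$. Given $\boldsymbol\mu$ and $Y_J$, the density of $\boldsymbol\theta_i$ has this form with centers $\boldsymbol\mu,Y_i$ and coefficients $1/\sigma^2,1/v_i$, so its mean is $(1-B_i)Y_i+B_i\boldsymbol\mu$. Given $\boldsymbol\mu$, the summaries are independent with laws $\mathcal N(\boldsymbol\mu,\alpha_j^{-1}I_d)$, so $\mathbb E[\boldsymbol\mu\mid Y_J]=q_J$. Hence

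$$m_i(J):=\mathbb E[\boldsymbol\theta_i\mid Y_J]=(1-B_i)Y_i+B_iq_J.\tag{3}$$

## 3 Stable sharing: from midpoints to coalitions

### 3.1 The midpoint rule

When $q_S\ne q_T$, give the line through these points the coordinate that puts the incumbent $q_T$ at 0 and the proposal $q_S$ at 1. The *position* of a point in $\mathbb R^d$ is the coordinate of its orthogonal projection onto this line. Position is an affine function, so it preserves weighted averages.

**Lemma 3.1 (Midpoint rule).** *Client $i$ gains, ties or loses according as the position of $m_i(S\cup T)$ is greater than, equal to or less than $1/2$.*

*Proof.* Up to a variance term that does not involve $a$, the risk $R_i(a\mid J)$ is $\|a-m_i(J)\|^2$. The client therefore prefers the estimate nearer to its posterior mean. By Pythagoras, this is the estimate nearer to the projection of that mean. □

### 3.2 No proposal blocks

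**Theorem 3.2 (Singleton-or-pool stability; Anonymous, 2026).** *Let the clients in $U=\{i:B_i\ge1/2\}$, if there are any, form one group, and let every other client stay alone. For every fixed $\boldsymbol\mu$, this partition is almost surely stable.*

*Proof.* For $i\in S$ and $|S|\ge2$, the equation $q_S=Y_i$ confines the summaries to a proper linear subspace. They have a joint density, so almost surely none of these finitely many equations holds. Fix such an outcome and a proposal $S$ in which someone gains. We find a member who loses.

Suppose $S$ contains a client $i\notin U$. Then $S\ne\{i\}$, since someone gains, so $q_S\ne Y_i$. With $Y_i$ at 0 and $q_S$ at 1, Equation (3) puts $m_i(S)$ at $B_i<1/2$. Client $i$ loses.

Otherwise $S\subseteq U$, and $q_S\ne q_U$ since someone gains. Put $q_U$ at 0 and $q_S$ at 1, and let $y_k$ be the position of $Y_k$ for $k\in S$. Equation (3) puts $m_k(U)$ at $(1-B_k)y_k$, where $0<1-B_k\le1/2$. A client $i$ who gains thus has $y_i>1$. The $y_k$ have a positively weighted average equal to 1, so some $j\in S$ has $y_j<1$. Then $(1-B_j)y_j<1/2$, and client $j$ loses. □

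The argument covers every dimension, threshold clients with $B_i=1/2$, and proposals in which some members only tie.

## 4 What the midpoint argument needs

### 4.1 Which steps disappear?

Both proofs use the posterior mean, the cancellation of posterior variance, a null event and the same two cases. For the first case, the original derives

$$R_i(q_S\mid S)-R_i(Y_i\mid S)=(1-2B_i)\|q_S-Y_i\|^2.$$

For the second, it sets $\Delta=q_S-q_U$ and expands each risk change as

$$d_i=\|\Delta\|^2+2(1-B_i)\langle\Delta,q_U-Y_i\rangle.$$

It then substitutes $1-B_i=\sigma^2\alpha_i$ and the exact weights of $q_S$ to collapse the cross terms:

$$\sum_{i\in S}d_i=\Big[\sum_{i\in S}(2B_i-1)\Big]\|\Delta\|^2\ge0.\tag{4}$$

Section 3 uses none of these four identities. Our first case is the original one read geometrically. Our second case is a different argument, which never adds the risks of different clients and uses only the positivity of the subgroup's weights. It therefore proves more with no further work.

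**Corollary 3.3 (Extensions with the same proof).**

*(a) Theorem 3.2 holds if client $i$ has its own known prior variance $\sigma_i^2>0$, replacing $\sigma^2$ in Equations (1) and (2).*

*(b) For every realization, no subgroup $S\subseteq U$ can block by using an average of its summaries with other positive weights, even weights that depend on $Y_U$.*

*(c) Theorem 3.2 holds if all clients measure squared error in the norm of any one fixed inner product.*

*Proof.* For (a), the derivation of Equation (3) is unchanged, and Section 3 does not mention $\sigma^2$. For (b), put the proposed average at 1 in the second case of the proof, which does not use the null event. For (c), project orthogonally in the given inner product. □

Part (c) includes the stability assertion of Proposition 4.1 in Anonymous (2026). For a quadratic loss with gradient $\boldsymbol\theta_i$ and shared curvature $H\succ0$, the loss after the step $-H^{-1}a$ is $\frac12(a-\boldsymbol\theta_i)^\top H^{-1}(a-\boldsymbol\theta_i)$ plus a term free of $a$.

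**The summed inequality can fail where the proof still applies.** In the setting of (a), take $d=1$, variance pairs $(\sigma_i^2,v_i)=(2,2),(1,3),(1,3)$, and $Y=(6,-4,-2)$. All three clients pool with equal weights. For $S=\{1,2\}$ we have $q_U=0$, $q_S=1$, $m_1(U)=3$ and $m_2(U)=-1$. The risk changes are $-5$ and $+3$, so the inequality in (4) is false. The summation proof would need to be repaired by weighting $d_i$ with $1/\sigma_i^2$. The midpoint proof finds the objector, client 2, as written.

### 4.2 Can the null event be dropped?

It cannot. Take $d=1$, $\sigma^2=1$, $v=(1,1,1/3)$ and $Y=(1,-1,1)$. Then $U=\{1,2\}$ and $q_U=0$. The proposal $S=\{1,3\}$ has $q_S=1=Y_3$, so client 3 ties. Client 1 conditions on all three summaries, whose precision-weighted mean is $3/7$. Its posterior mean is $5/7>1/2$, so it gains and $S$ blocks. Every proof must therefore exclude some outcomes.

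### 4.3 Matrix covariances

Replace $\sigma^2I_d$ and $v_iI_d$ in Equation (1) with known matrices $\Sigma,N_i\succ0$. Set

$$W_i=\Sigma+N_i,\qquad A_i=\Sigma W_i^{-1},\qquad G_i=\tfrac12(A_i+A_i^\top),\qquad q_C=\Big(\sum_{i\in C}W_i^{-1}\Big)^{-1}\sum_{i\in C}W_i^{-1}Y_i.$$

**Theorem 4.1 (Agreeing directions; Anonymous, 2026, Theorem 3.4).** *Let $U=\{i:G_i\preceq I_d/2\}$, and suppose $G_i\succeq I_d/2$ for every $i\notin U$. For every fixed $\boldsymbol\mu$, pooling $U$ and leaving the other clients alone is almost surely stable.*

*Proof.* Complete the same two squares as in Section 2, now with matrix coefficients. Since $(\Sigma^{-1}+N_i^{-1})^{-1}N_i^{-1}=A_i$, this gives

$$m_i(J)=q_J+A_i(Y_i-q_J).$$

If $\Delta\ne0$ is the proposed estimate minus the incumbent, adding $A_i\Delta$ to a point adds $g_i=\Delta^\top G_i\Delta/\|\Delta\|^2$ to its position. Consider a proposal $S$ in which someone gains.

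Suppose $S$ contains $i\notin U$, so that $|S|\ge2$. The vector $\Delta=q_S-Y_i$ is linear in the summaries, with an invertible coefficient on each other member's summary, so it has a density. Almost surely, for all such pairs $(i,S)$, it avoids the proper subspace $\ker(G_i-I_d/2)$, and hence $g_i>1/2$. Then $m_i(S)=q_S-A_i\Delta$ has position $1-g_i<1/2$, and $i$ loses.

Otherwise $S\subseteq U$ and $\Delta=q_S-q_U\ne0$. Let $y_k$ now be the position of $m_k(S)$. These positions average to 1, because $\sum_{k\in S}A_k(Y_k-q_S)=0$ by the definition of $q_S$. The point $m_k(U)=m_k(S)-\Delta+A_k\Delta$ has position $y_k-1+g_k\le y_k-1/2$. A client $i$ who gains thus has $y_i>1$. Some $j\in S$ then has $y_j<1$, and $j$ loses. □

This variant does use the exact weights. It is a geometric form of the original centroid argument, and our claim of a simpler proof concerns Theorem 3.2.

## 5 Related work

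The model, both stability theorems, the null event and the division into two cases are due to Anonymous (2026), who also describes the local-versus-pooled comparison as a midpoint identity. We know of no other earlier proof of Theorem 3.2. The blocking test is that of the strict core in hedonic games (Bogomolnaia & Jackson, 2002). The variance threshold appears in the model-sharing games of Donahue & Kleinberg (2021a), and Donahue & Kleinberg (2021b) prove that the grand coalition is core stable when all clients lie on its noisy side. Those results use sample-size weights and errors averaged over the data, whereas Theorem 3.2 concerns realized summaries.

Our tools are classical. Equation (3) is standard hierarchical shrinkage (Lindley & Smith, 1972). Lemma 3.1 is the perpendicular-bisector rule of spatial voting (Davis et al., 1972), which Elkind et al. (2021) use to study coalitions opposing a status quo. The averaging step adapts the folklore argument that a point in the convex hull of voters' ideal points cannot be unanimously defeated. Our contribution is to notice that shrinkage by at least one half turns the midpoint test on posterior means into a test on the raw summaries, where that argument applies.

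## 6 Discussion and conclusion

The pool is stable for two reasons: its members shrink at least halfway toward the pooled estimate, and a departing subgroup uses an average of its own summaries. The proportionality between $1-B_i$ and $\alpha_i$ is not needed. The original calculation does give the exact total risk change in Equation (4), which our argument does not recover and the theorem does not assert. Both proofs assume known variances and the stated conditioning rule.
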